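# Entropic relaxation times of two-point motions and the limits of singular value gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eberle and Lörler characterised the $L^2$-relaxation time of a non-reversible Markov process, up to universal constants, in two ways: by the singular value gap of its two-point motion, and by the relaxation time of the time-averaged two-point motion. We determine how far these characterisations carry over to relative entropy.

The second one carries over in full. For a Markov process on a Polish space with an invariant probability measure, under standard measurability and continuity assumptions, we prove a lower bound: time averaging shortens the entropic relaxation time of the two-point motion by at most a universal factor. Here the worst case is taken over all initial laws of the pair, including correlated ones.

The first one does not. We construct random walks on $\mathbb Z_N$ whose entropic relaxation time is of order $N\log N$, although the inverse two-point singular value gap, the averaged entropic relaxation time, and all $L^p$-norms of the resolvent on the imaginary axis are $O(N)$. For finite chains with jump rates at most one, a logarithmic factor is the largest possible loss.

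**Keywords:** Relative entropy; two-point motion; non-reversible; relaxation time; singular value gap; information inequality.

## 1 Introduction

Let $(p_t)_{t\ge0}$ be a Markov transition function on a Polish space $S$ with an invariant probability measure $\mu$. We assume throughout that $p_t(x,A)$ is jointly measurable in $(t,x)$, and that the induced semigroup $(P_t)$ on $L^2(\mu)$ is strongly continuous, with generator $\mathcal L$. The time averages are $\overline p_t=\frac1t\int_0^tp_s\,ds$. The two-point motion consists of two independently evolving copies of the process. It has transition function $p_t^{(2)}=p_t\otimes p_t$, generator $\mathcal L^{(2)}$ and time averages $\overline p_t^{(2)}=\frac1t\int_0^tp_s\otimes p_s\,ds$.

Write $t_{\rm rel}(P)$ for the first time at which the norm of $P_t$ on the mean-zero functions $L_0^2(\mu)$ is at most $1/e$. The singular value gap $\mathrm s(\mathcal L)$ is the infimum of $\|\mathcal Lf\|/\|f\|$ over non-zero mean-zero $f$ in the domain. It governs the relaxation of time averages [4, 15]. Eberle and Lörler [6, Section 2.2] proved that
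$$\frac{1-e^{-1}}{\mathrm s(\mathcal L^{(2)})}\ \le\ t_{\rm rel}(P)\ \le\ \frac{\pi+2}{\mathrm s(\mathcal L^{(2)})}.\tag{1}$$
They deduced that $t_{\rm rel}(P)$ has the same order as the $L^2$-relaxation time of the averaged two-point motion.

These results concern the chi-square divergence, which in high dimensions is typically exponentially large at time zero. One would therefore like to have them for the relative entropy $H(\nu\mid\mu)$. For a kernel $K$ preserving $\mu$, let $\eta(K)$ be the smallest non-negative constant such that
$$H(\nu K\mid\mu)\le\eta(K)\,H(\nu\mid\mu)\qquad\text{whenever }H(\nu\mid\mu)<\infty .$$
The *entropic relaxation times* without and with averaging are
$$t_{\rm ent}(P)=\inf\{t\ge0:\eta(p_t)\le\tfrac1e\},\qquad \overline t_{\rm ent}(P)=\inf\{t>0:\eta(\overline p_s)\le\tfrac1e\text{ for all }s\ge t\}.$$
For the two-point motion, the reference measure is $\mu\otimes\mu$.

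**Example 1 (Rotation).** For deterministic rotation on a circle, $\overline t_{\rm ent}(P)$ is finite and $t_{\rm ent}(P)$ is infinite. The two-point motion detects this, because the difference of the two positions is conserved. However, a slowly relaxing law $\nu$ need not yield a slowly relaxing law $\nu\otimes\nu$. If $\nu$ has density $1+\varepsilon\cos x$, then $\nu\otimes\nu$ has entropy of order $\varepsilon^2$, and averaging over one period reduces it to order $\varepsilon^4$.

The upper bound in (1) is proved by testing $\mathcal L^{(2)}$ on $f\otimes\overline f$, where $f$ is an approximate eigenfunction. This bounds the resolvent of $\mathcal L$ on the imaginary axis, and Wei's Gearhart–Prüss theorem [14] turns the resolvent bound into decay. This route cannot give the entropic relaxation time. Theorem 7 provides chains on $N$ states whose resolvent is $O(N)$ on every $L_0^p$, and for which
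$$\overline t_{\rm ent}(P)+1/\mathrm s(\mathcal L^{(2)})=O(N),\qquad\text{but}\qquad t_{\rm ent}(P)\ge cN\log N .$$
By Theorem 6, no finite chain with jump rates at most one loses more than such a logarithm.

Our main result, Theorem 2, is that the averaged two-point motion nevertheless loses only a constant:
$$c\,t_{\rm ent}(P)\ \le\ \overline t_{\rm ent}(P^{(2)})\ \le\ \tfrac{e^2}{e-1}\,t_{\rm ent}(P).\tag{2}$$
The upper bound is elementary. For the lower bound we need initial laws of the pair whose entropy survives averaging. We run the process for a random time, draw many independent guesses of that time given the final state, and regenerate two states from two disjoint groups of guesses. We do not identify the right group size. Instead, we sum over all dyadic sizes, and the resulting sums telescope.

Entropy decay without reversibility has mostly been studied through sufficient conditions and for particular models. Examples are entropic hypocoercivity [13] and the implication from hypercontractivity to entropy contraction [12]. Monmarché and Wang [9] found that some piecewise deterministic samplers do not contract entropy at any time. Caputo, Chen, Gu and Polyanskiy [3] showed that several comparisons between contraction coefficients which are routine in $L^2$ fail for entropy. We know of no earlier version of the lower bound in (2).

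The proof borrows three ideas. Conditionally independent copies, and the case $r=2$ of Lemma 9, underlie the information inequalities of Zhang and Yeung [16] and of Makarychev et al. [8]. Telescoping mutual information over a growing number of observations is familiar from pinning arguments [10]. The removal of an additive constant in Lemma 12 is modelled on Rothaus' tightening of defective logarithmic Sobolev inequalities [11].

Section 2 contains the general statements and Section 3 the examples. They are proved in Sections 4 and 5. Two auxiliary results are proved in the appendix.

## 2 Two-point motions and entropic relaxation times

### 2.1 Lower bound for the averaged two-point motion

**Theorem 2.** *There is a universal constant $C$ such that, for every Markov process as above and every $T>0$,*
$$\eta\big(\overline p^{(2)}_T\big)\le1/e\qquad\text{implies}\qquad t_{\rm ent}(P)\le CT.$$
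*Moreover, (2) holds with $c=1/C$. In particular, $t_{\rm ent}(P)$ is finite if and only if $\overline t_{\rm ent}(P^{(2)})$ is finite.*

**Remark 3.** Some classes of processes contain the two-point motions of their members. Langevin dynamics in arbitrary dimension is one such class [6, Section 3.3]. On such a class, a uniform bound on $\overline t_{\rm ent}$ gives a bound of the same order on $t_{\rm ent}$, and hence exponential entropy decay without averaging.

The hypothesis of Theorem 2 is used for correlated initial laws. We do not know whether product laws suffice. We have not optimised the constants.

### 2.2 Replica couplings

The following couplings take the place of the test functions $f\otimes\overline f$. We write $I(\cdot\,;\cdot)$ for mutual information, and $\mathcal I(\rho)$ for the mutual information between the two coordinates under a law $\rho$ on $S\times S$.

**Definition 4 (Replica couplings).** Let $(u,y)$ be a random pair, with $u$ in a Polish space and $y$ in $S$. Given $y$, let $u_1,u_2,\dots$ be independent samples from the conditional law of $u$. For $j\ge0$ put
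$$M=2^{j+7},\qquad U=(u_1,\dots,u_M),\qquad W=(u_{M+1},\dots,u_{2M}),$$
and let $\pi_M(U,\cdot)$ be the conditional law of $y$ given $U$. The *$j$-th replica coupling* is
$$\rho_j=\mathbb E\big[\pi_M(U,\cdot)\otimes\pi_M(W,\cdot)\big].$$

Both marginals of $\rho_j$ equal the law of $y$.

**Theorem 5.** *Suppose that $I(u;y)<\infty$. Let $K$ be any Markov kernel on $S$, and let $z$ have conditional law $K(y,\cdot)$ given $(u,y)$. Then*
$$\sum_{j\ge0}2^{-j}\,\mathcal I(\rho_j)\ \le\ 256\,I(u;y),\tag{3}$$
$$\sum_{j\ge0}2^{-j}\,\mathcal I\big(\rho_j(K\otimes K)\big)\ \ge\ I(u;y)-135\,I(u;y\mid z).\tag{4}$$

Note that $I(u;y\mid z)=I(u;y)-I(u;z)$. Thus, if $K$ retains almost all the information on $u$, then $K\otimes K$ retains a fixed fraction of the mutual information of some replica coupling. The couplings do not depend on $K$.

### 2.3 Bounds in terms of the singular value gap

If the two-point motion is only controlled in $L^2$, we obtain the following.

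**Theorem 6.** *There is a universal constant $C$ such that every finite irreducible chain with total jump rate at most one in each state satisfies*
$$t_{\rm ent}(P)\ \le\ C\left(\overline t_{\rm ent}(P)+\frac{\log\big(2+\overline t_{\rm ent}(P)\big)}{\mathrm s(\mathcal L^{(2)})}\right).$$

## 3 Examples

### 3.1 Rotation perturbed by rare jumps

Let $n=\lceil8\log N\rceil$ and $b_1,\dots,b_n\in\mathbb Z_N$. Consider the random walk on $\mathbb Z_N$ with generator
$$\mathcal Lf(x)=\frac12\big(f(x+1)-f(x)\big)+\frac1{Nn}\sum_{i=1}^n\big(f(x+b_i)-f(x)\big).$$
Its invariant measure is uniform, and its total jump rate is at most one for $N\ge2$.

**Theorem 7.** *There is a universal constant $c>0$ such that, for all sufficiently large $N$, the elements $b_1,\dots,b_n$ can be chosen with the following properties.*

1. *$\mathrm s(\mathcal L^{(2)})\ge1/(2N)$.*
2. *$\|(\mathcal L-i\theta)^{-1}\|_{L_0^p\to L_0^p}\le5N$ for all $\theta\in\mathbb R$ and $1\le p\le\infty$.*
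3. *$\overline t_{\rm ent}(P)\le55N$.*
4. *$t_{\rm ent}(P)\ge cN\log N$.*

Hence Theorem 6 is sharp up to a constant. If time is sped up by the factor $N$, then $\overline t_{\rm ent}(P)$, $1/\mathrm s(\mathcal L^{(2)})$ and the resolvent norms stay bounded, while $t_{\rm ent}(P)\to\infty$. Without a restriction on the rates, bounds on these quantities therefore give no bound on $t_{\rm ent}(P)$. In contrast, Theorem 2 shows that $\overline t_{\rm ent}(P^{(2)})$ has the same order as $t_{\rm ent}(P)$.

### 3.2 Transitive chains and random walks on abelian groups

Replica couplings inherit the symmetries of $(u,y)$. Theorem 5 therefore also applies when the time shift is replaced by a group action.

Let a finite group $\Gamma$ act transitively on a finite set $S$, with $p_t(gx,gy)=p_t(x,y)$, and let $\mu$ be uniform. Define $t^\Gamma_{\rm ent}$ in the same way as $t_{\rm ent}(P^{(2)})$, but using only initial laws that are invariant under the diagonal action of $\Gamma$.

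**Corollary 8.** *In this setting,*
$$t^\Gamma_{\rm ent}\le t_{\rm ent}(P)\le1260\,t^\Gamma_{\rm ent}.$$
*In particular, for a random walk on a finite abelian group, the entropic relaxation times for the generators $\mathcal L$ and $\mathcal L+\mathcal L^*$ differ by a factor of at most $1260$.*

## 4 Proofs for main results

### 4.1 Proofs for Section 2.2

We use the chain rule, the data processing inequality, and the continuity of mutual information along increasing sequences of $\sigma$-algebras; see [7]. If $y$ has conditional law $\nu_u$ given $u$, and law $\overline\nu$, then for every probability measure $\mu$,
$$\mathbb E\,H(\nu_u\mid\mu)=I(u;y)+H(\overline\nu\mid\mu).\tag{5}$$

For $V=(V_1,\dots,V_r)$, the conditional total correlation is
$$\mathrm{TC}(V\mid Z)=\mathbb E\,H\Big(\mathrm{Law}(V\mid Z)\ \Big|\ \bigotimes_i\mathrm{Law}(V_i\mid Z)\Big).$$
For any further random variable $X$,
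$$I(V;X\mid Z)+\mathrm{TC}(V\mid Z)=\sum_iI(V_i;X\mid Z)+\mathrm{TC}(V\mid X,Z).\tag{6}$$
Indeed, both sides equal the expected entropy of $\mathrm{Law}(V\mid X,Z)$ relative to $\bigotimes_i\mathrm{Law}(V_i\mid Z)$.

**Lemma 9.** *If $Z$ and $X$ are conditionally independent given $V=(V_1,\dots,V_r)$, and $I(V;X)<\infty$, then*
$$(r-1)\,I(Z;X)\ \ge\ \sum_{i=1}^rI(V_i;X)-I(V;X)-\mathrm{TC}(V\mid Z).$$

*Proof.* Conditional independence and (6) give
$$I(V;X)=I(Z;X)+I(V;X\mid Z)\ge I(Z;X)+\sum_iI(V_i;X\mid Z)-\mathrm{TC}(V\mid Z).$$
Now use $I(V_i;X\mid Z)=I(V_i,Z;X)-I(Z;X)\ge I(V_i;X)-I(Z;X)$. ∎

In the setting of Theorem 5, take $z$ conditionally independent of all the $u_i$ given $y$. Put $a_0=0$ and
$$a_m=I(u_1,\dots,u_m;y),\qquad e_m=I(u_1,\dots,u_m;y\mid z).$$
Let $V_1,\dots,V_r$ be disjoint blocks of the sequence $(u_i)$, of lengths $m_1,\dots,m_r$. They are independent given $y$, and also given $(y,z)$. Hence (6) yields $0\le a_m\le ma_1$ and $0\le e_m\le me_1\le ma_1$, as well as
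$$I(V_1;V_2)=a_{m_1}+a_{m_2}-a_{m_1+m_2},\qquad \mathrm{TC}(V\mid z)=\sum_ie_{m_i}-e_{m_1+\dots+m_r}.\tag{7}$$

**Lemma 10.** *The sequence $(a_m)$ is concave, and $a_m/m$ decreases to zero.*

*Proof.* By (7),
$$a_{m+1}-a_m=a_1-I(u_1;u_2,\dots,u_{m+1}),$$
which is non-negative and non-increasing in $m$. The random measure $\gamma_y=\mathrm{Law}(u\mid y)$ is the almost sure limit of the empirical measures of $u_2,u_3,\dots$. Therefore
$$\lim_{m\to\infty}I(u_1;u_2,\dots,u_{m+1})\ge I(u_1;\gamma_y)=\mathbb E\,H(\gamma_y\mid\mathrm{Law}(u))=a_1 .$$
The increments thus decrease to zero, and so do their averages. ∎

*Proof of Theorem 5.* Write $\alpha_j=2^{-j}a_{2^j}$ and $\varepsilon_j=2^{-j}e_{2^j}$. Then $\alpha_j\downarrow0$ and $0\le\varepsilon_j\le e_1$.

Fix $j$, and let $m=2^j$ and $M=128m$. Given $(U,W)$, sample $Y\sim\pi_M(U,\cdot)$ and $Y'\sim\pi_M(W,\cdot)$ independently. Then sample $Z\sim K(Y,\cdot)$ and $Z'\sim K(Y',\cdot)$ independently. The sequence
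$$Z,\ Y,\ U,\ W,\ Y',\ Z'$$
is a Markov chain. The pair $(Y,Y')$ has law $\rho_j$, and both $(U,Z)$ and $(W,Z')$ have the law of $(U,z)$. By data processing and (7),
$$I(Y;Y')\le I(U;W)=2M(\alpha_{j+7}-\alpha_{j+8}).\tag{8}$$
Multiplying by $2^{-j}=128/M$ and summing over $j$ gives (3).

For (4) we apply Lemma 9 twice. Split $U$ into $128$ blocks $U^i$ of length $m$, and split $W$ into two halves.

First take for $V$ the two halves of $W$, with $Z'$ in the role of $Z$ and with $X=U^i$. By (7),
$$I(Z';U^i)\ge a_m-2(a_{M/2+m}-a_{M/2})+(a_{M+m}-a_M)-(2e_{M/2}-e_M).$$
Concavity gives
$$a_{M/2+m}-a_{M/2}\le m\alpha_{j+6},\qquad a_{M+m}-a_M\ge\frac mM(a_{2M}-a_M)=m(2\alpha_{j+8}-\alpha_{j+7}).$$
Consequently,
$$I(Z';U^i)\ge m\big(\alpha_j-2\alpha_{j+6}-\alpha_{j+7}+2\alpha_{j+8}\big)-M(\varepsilon_{j+6}-\varepsilon_{j+7}).\tag{9}$$

Next take $V=(U^1,\dots,U^{128})$ and $X=Z'$. Since $I(U;Z')\le I(U;W)$, we get
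$$127\,I(Z;Z')\ge\sum_iI(U^i;Z')-I(U;W)-M(\varepsilon_j-\varepsilon_{j+7}).$$
Insert (8) and (9), divide by $M$, and use $127/M\le2^{-j}$. This gives
$$\begin{aligned}2^{-j}I(Z;Z')\ \ge\ &(\alpha_j-\alpha_{j+6})-(\alpha_{j+6}-\alpha_{j+7})-4(\alpha_{j+7}-\alpha_{j+8})\\&-128(\varepsilon_{j+6}-\varepsilon_{j+7})-(\varepsilon_j-\varepsilon_{j+7}).\end{aligned}$$
Since $\alpha_j\downarrow0$, the first line sums over $j\ge0$ to
$$\alpha_0+\dots+\alpha_5-\alpha_6-4\alpha_7\ \ge\ \alpha_0=I(u;y).$$
Every partial sum of the second line is at least $-128e_1-7e_1$. This proves (4). ∎

### 4.2 Proofs for Sections 2.1 and 2.3

The first lemma says that averaging costs little entropy if the law changes slowly.

**Lemma 11.** *Let $\rho$ be a law with $H(\rho\mid\mu)<\infty$, and let $\tau\ge0$ be a random variable. Let $\sigma\ge0$ be a function of $\tau$ taking at most $R$ values, with $H(\rho p_\tau\mid\rho p_\sigma)\le1$ almost surely. Then*
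$$H(\mathbb E[\rho p_\tau]\mid\mu)\ \ge\ \mathbb E\,H(\rho p_\tau\mid\mu)-\log R-1.$$

*Proof.* Let $X$ have conditional law $\rho p_\tau$ given $\tau$. By (5), the two entropy terms differ by $I(\tau;X)=I(\sigma;X)+I(\tau;X\mid\sigma)$. The first summand is at most $\log R$. Applying (5) conditionally on $\sigma$, with reference measure $\rho p_\sigma$, bounds the second by $1$. ∎

The second lemma removes an additive constant. It is proved in the appendix.

**Lemma 12.** *Let $t_0>0$ and $B\ge0$. If $H(\nu p_{t_0}\mid\mu)\le\frac12H(\nu\mid\mu)+B$ for all $\nu$, then*
$$t_{\rm ent}(P)\le16t_0+2^{17}(B+1)\,t_{\rm rel}(P).$$

Now fix $\nu$ with $D=H(\nu\mid\mu)<\infty$. The function $h(t)=H(\nu p_t\mid\mu)$ is non-increasing. Let $u$ be exponentially distributed with rate $\kappa$, and let $y$ have conditional law $\nu p_u$. Denote the law of $y$ by $\overline\nu$, and the replica couplings of $(u,y)$ by $\rho_j$.

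For $s\ge0$, let $z$ be obtained from $y$ through the kernel $p_s$. By (5),
$$\mathbb Eh(u)=I(u;y)+H(\overline\nu\mid\mu),\qquad\mathbb Eh(u+s)=I(u;z)+H(\overline\nu p_s\mid\mu).\tag{10}$$
Lack of memory gives $\mathbb Eh(u)\le D\,\mathbb P(u\le s)+\mathbb Eh(u+s)$. Since $H(\overline\nu p_s\mid\mu)\le H(\overline\nu\mid\mu)$, it follows that
$$I(u;y\mid z)\ \le\ \mathbb Eh(u)-\mathbb Eh(u+s)\ \le\ \kappa sD.\tag{11}$$

The law $\nu p_t$ may change arbitrarily fast in $t$. Its replica couplings, however, change at a controlled speed.

**Lemma 13.** *For $s\ge0$ and $M=2^{j+7}$,*
$$H\big(\rho_jp_s^{(2)}\mid\rho_j\big)\le4M\kappa(1+D)\,s .$$

*Proof.* Let $Q_m$ be the law of $(y,u_1,\dots,u_m)$, and let $Q_m^s$ be the law of $(z,u_1+s,\dots,u_m+s)$. We have $Q_1(dy\,du)=\kappa e^{-\kappa u}(\nu p_u)(dy)\,du$. By the semigroup property, $Q_1^s=e^{\kappa s}1_{\{u\ge s\}}Q_1$. Hence $H(Q_1^s\mid Q_1)=\kappa s$.

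Under $Q_m$, the last $m$ coordinates are independent and identically distributed given the first. The chain rule therefore gives
$$H(Q_m^s\mid Q_m)=H(\overline\nu p_s\mid\overline\nu)+\mathrm{TC}(u_1,\dots,u_m\mid z)+m\big(\kappa s-H(\overline\nu p_s\mid\overline\nu)\big).$$
By (7) and (11), the total correlation is at most $m\kappa sD$. Thus
$$H(Q_m^s\mid Q_m)\le m\kappa(1+D)s.\tag{12}$$

Take the variables from the proof of Theorem 5 with $K=p_s$. We compare the law of $(Z,U+s,W+s,Z')$ with that of $(Y,U,W,Y')$, where $s$ is added to every coordinate of $U$ and $W$. Both quadruples are Markov chains, so the chain rule splits their relative entropy into three terms.

The term for the two middle entries is at most $H(Q^s_{2M}\mid Q_{2M})$. The term for each outer entry, conditional on its neighbour, is at most $H(Q^s_M\mid Q_M)$. By (12), the total is at most $4M\kappa(1+D)s$. Projecting onto the outer entries proves the claim. ∎

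*Proof of Theorem 2.* Assume that $\eta(\overline p_T^{(2)})\le1/e$. Let $\tau$ be a sum of seven independent uniform variables on $[0,T]$. Then
$$q:=\mathbb E\big[p^{(2)}_\tau\big]=\big(\overline p_T^{(2)}\big)^7\qquad\text{satisfies}\qquad\eta(q)\le e^{-7}\le\tfrac1{1024}.$$
Use the construction above with $\kappa=1/(8000T)$.

*Step 1: the hypothesis bounds the entropy of the averaged couplings.* The entropy of a law relative to $\mu\otimes\mu$ is its mutual information plus the relative entropies of its two marginals. By (3) and (10),
$$\sum_j2^{-j}H(\rho_j\mid\mu\otimes\mu)\le256\,I(u;y)+4H(\overline\nu\mid\mu)\le256D.$$
Hence
$$\sum_j2^{-j}H(\rho_jq\mid\mu\otimes\mu)\le D/4.\tag{13}$$

*Step 2: a lower bound at fixed times.* Let $s\le7T$. By (4), (10), (11) and $I(u;y)\ge I(u;z)$,
$$\begin{aligned}\sum_j2^{-j}H\big(\rho_jp_s^{(2)}\mid\mu\otimes\mu\big)&\ge I(u;z)-135\kappa sD+4H(\overline\nu p_s\mid\mu)\\&\ge\mathbb Eh(u+s)-135\kappa sD\\&\ge\mathbb Eh(u)-136\kappa sD\ \ge\ \mathbb Eh(u)-D/8.\end{aligned}\tag{14}$$

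*Step 3: the cost of averaging.* Put $\Lambda_j=2^{j+9}\kappa(1+D)$ and $\sigma_j=\lfloor\Lambda_j\tau\rfloor/\Lambda_j$. By data processing and Lemma 13,
$$H\big(\rho_jp^{(2)}_\tau\mid\rho_jp^{(2)}_{\sigma_j}\big)\le H\big(\rho_jp^{(2)}_{\tau-\sigma_j}\mid\rho_j\big)\le1.$$
The variable $\sigma_j$ takes at most $1+7T\Lambda_j\le2^j(2+D)$ values. We apply Lemma 11 to the two-point motion for each $j$. The weighted sum of the losses is at most
$$\sum_j2^{-j}\big(j\log2+\log(2+D)+1\big)\le4+2\log(2+D).$$
Together with (13) and (14), this yields
$$\mathbb Eh(u)\le\tfrac38D+4+2\log(2+D).$$
Now $\mathbb Eh(u)\ge(1-e^{-2})\,h(2/\kappa)$ and $\frac38/(1-e^{-2})<\frac12$. So there is a universal constant $B$ such that, with $t_0=2/\kappa=16000T$,
$$H(\nu p_{t_0}\mid\mu)\le\tfrac12H(\nu\mid\mu)+B\qquad\text{for all }\nu.\tag{15}$$

*Step 4: removing $B$.* Apply the hypothesis to densities $1+\varepsilon F$, with $F$ bounded and of mean zero, and let $\varepsilon\to0$. This shows that the adjoint of $\overline P^{(2)}_T$ has norm at most $e^{-1/2}$ on $L_0^2(\mu\otimes\mu)$. The same is then true of $\overline P^{(2)}_T$. For mean-zero $F$ in the domain of $\mathcal L^{(2)}$,
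$$(1-e^{-1/2})\|F\|\le\big\|F-\overline P^{(2)}_TF\big\|\le\tfrac T2\big\|\mathcal L^{(2)}F\big\|.$$
Thus $\mathrm s(\mathcal L^{(2)})\ge2(1-e^{-1/2})/T$, and (1) gives $t_{\rm rel}(P)\le7T$. Lemma 12 and (15) now show that $t_{\rm ent}(P)\le CT$.

Letting $T\downarrow\overline t_{\rm ent}(P^{(2)})$ gives the lower bound in (2). The upper bound is proved in the appendix. ∎

*Proof of Theorem 6.* Let $T>\overline t_{\rm ent}(P)$, let $\tau$ be uniform on $(0,T]$, and put $\sigma=\lceil\tau\rceil$. From any state, the chain makes no jump during a unit of time with probability at least $1/e$. Hence $\nu p_\tau\le e\,\nu p_\sigma$, and so $H(\nu p_\tau\mid\nu p_\sigma)\le1$. By Lemma 11,
$$H(\nu p_T\mid\mu)\le\mathbb E\,H(\nu p_\tau\mid\mu)\le\tfrac1eH(\nu\mid\mu)+\log(1+T)+1.$$
Apply Lemma 12 and (1), and let $T\downarrow\overline t_{\rm ent}(P)$. ∎

## 5 Proofs for examples

### 5.1 Bounds for the perturbed rotation

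*Proof of Theorem 7.* Let $\omega=e^{2\pi i/N}$ and $\beta_k=\frac1n\sum_l\omega^{kb_l}$. Following Alon and Roichman [2], choose the $b_l$ independently and uniformly. For $k\ne0$, Hoeffding's inequality gives
$$\mathbb P(\operatorname{Re}\beta_k>1/2)\le e^{-n/8}\le1/N.$$
We can therefore fix a choice with $\operatorname{Re}\beta_k\le1/2$ for all $k\ne0$.

The characters $x\mapsto\omega^{kx}$ form an orthonormal eigenbasis of $\mathcal L$, with eigenvalues
$$\lambda_k=\tfrac12(\omega^k-1)+\tfrac1N(\beta_k-1).$$

*(1)* For $k\ne0$ we have $\operatorname{Re}\lambda_k\le-1/(2N)$. The operator $\mathcal L^{(2)}$ has an orthonormal eigenbasis with eigenvalues $\lambda_k+\lambda_l$. This proves the first assertion.

*(2)* Put $w=1+2i\theta$, and let $k_0\in\mathbb Z_N$ minimise $|\omega^k-w|$. Write $|k-k_0|$ for the cyclic distance. Then
$$|\omega^k-w|\ge\tfrac12|\omega^k-\omega^{k_0}|\ge2|k-k_0|/N.$$
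For $k\ne0$ it follows that $|\lambda_k-i\theta|\ge N^{-1}\max(\frac12,|k-k_0|-2)$. Hence
$$\sum_{k\ne0}|\lambda_k-i\theta|^{-2}\le(20+\pi^2/3)N^2\le25N^2.$$
On mean-zero functions, $(\mathcal L-i\theta)^{-1}$ is the map $f\mapsto\int f(\cdot+y)\,r(y)\,\mu(dy)$, where
$$r(y)=\sum_{k\ne0}(\lambda_k-i\theta)^{-1}\omega^{-ky}.$$
Its norm on $L_0^p$ is at most $\|r\|_{L^1(\mu)}\le\|r\|_{L^2(\mu)}\le5N$.

*(3)* For mean-zero $f$ we have $\overline P_tf=t^{-1}(P_t-I)\mathcal L^{-1}f$. By the second assertion, $\|\overline P_tf\|_\infty\le10N\|f\|_\infty/t$. Taking $f=1_A-\mu(A)$ gives
$$\max_{x,x'}\|\overline p_t(x,\cdot)-\overline p_t(x',\cdot)\|_{\rm TV}\le20N/t.$$
The left-hand side is Dobrushin's coefficient. For any stochastic matrix, this coefficient is an upper bound for the contraction coefficient of relative entropy [5]. Hence $\overline t_{\rm ent}(P)\le20eN\le55N$.

*(4)* Fix $c>0$ so small that the Poisson law with mean $c$ has Shannon entropy at most $1/100$. Let $t=cNn$. Started at $0$, the walk at time $t$ equals $R_0+\sum_lR_lb_l$ modulo $N$. Here $R_0,\dots,R_n$ are independent Poisson variables, $R_0$ has mean $t/2$, and the others have mean $c$.

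The Shannon entropy of $R_0$ is at most $\frac12\log\big(2\pi e(\frac t2+\frac1{12})\big)$. This follows by adding an independent uniform variable on $[0,1]$ and comparing with a Gaussian of the same variance. The Shannon entropy of the position is therefore at most
$$\big(\tfrac12+o(1)\big)\log N+\tfrac n{100}=(0.58+o(1))\log N.$$
Thus $H(\delta_0p_t\mid\mu)\ge(0.42-o(1))\log N$, whereas $H(\delta_0\mid\mu)=\log N$. Since $0.42>1/e$, we have $t_{\rm ent}(P)\ge t\ge cN\log N$ for large $N$. ∎

### 5.2 Bounds for transitive chains

*Proof of Corollary 8.* The first inequality follows from (16) below.

For the second, let $t>t^\Gamma_{\rm ent}$ and $K=p_{7t}$. The two-point motion maps $\Gamma$-invariant laws to $\Gamma$-invariant laws. Hence $K\otimes K$ contracts the entropy of every such law by the factor $e^{-7}\le1/1024$.

Given $\nu$, let $u$ be uniform on $\Gamma$, and let $y=ux$ with $x\sim\nu$ independent of $u$. Then $y$ is uniform. By (5), $I(u;y)=D:=H(\nu\mid\mu)$ and $I(u;z)=H(\nu K\mid\mu)$. The law of $(u,y)$ is invariant under $(u,y)\mapsto(gu,gy)$. The replica couplings are therefore $\Gamma$-invariant. Their marginals are uniform, so $\mathcal I$ coincides with entropy relative to $\mu\otimes\mu$. Theorem 5 gives
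$$D-135\big(D-H(\nu K\mid\mu)\big)\le D/4.$$
Thus $\eta(K)\le1-1/180$ and $\eta(K^{180})\le1/e$, which shows that $t_{\rm ent}(P)\le1260t$.

Finally, let an abelian group act on itself by translation. An invariant law of a pair is determined by the law of the difference, and the two laws have the same relative entropy. Under the two-point motion, the difference is a random walk with generator $\mathcal L+\mathcal L^*$. ∎

## A Appendix

*Proof of the upper bound in (2).* We use the tensorisation property
$$\eta(K\otimes K)\le\eta(K),\tag{16}$$
which goes back to [1]. To see it, let $(Z,Z')$ be obtained from $(Y,Y')$ through $K\otimes K$. By the chain rule,
$$H(\mathrm{Law}(Z,Z')\mid\mu\otimes\mu)\le\eta(K)\Big(H(\mathrm{Law}(Y)\mid\mu)+\mathbb E\,H\big(\mathrm{Law}(Y'\mid Z)\mid\mu\big)\Big).$$
By convexity, conditioning on $Y$ instead of $Z$ can only increase the last term. This proves (16).

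For $T>t_{\rm ent}(P)$, convexity and submultiplicativity now give
$$\eta\big(\overline p_t^{(2)}\big)\le\frac1t\int_0^te^{-\lfloor s/T\rfloor}\,ds\le\frac{T}{t(1-e^{-1})}.$$
This is at most $1/e$ for $t\ge e^2T/(e-1)$. ∎

*Proof of Lemma 12.* We may assume $t_{\rm rel}(P)<\infty$. Put $\theta=2^{-16}$ and $\lambda=(2B+1)/\theta$. Let $K=p_t$ with $t>16t_0+2^{17}(B+1)t_{\rm rel}(P)$. Then
$$H(\nu K\mid\mu)\le\theta H(\nu\mid\mu)+2B\quad\text{for all }\nu,\qquad\|P_t\|_{L_0^2\to L_0^2}\le e^{-\lambda}.\tag{17}$$
We show that $\eta(K)\le1/e$.

For integrable $f\ge0$, let $f^*$ be the density of $(f\mu)K$. The map $f\mapsto f^*$ is linear and positive, preserves integrals and constants, and agrees with $P_t^*$ on $L^2$.

Let $\varphi(x)=x\log x-x+1$ and $\psi(x)=x\log(1+x)$. We have $\varphi(x)\le\frac32\psi(|x-1|)$. The function $\psi$ is increasing and convex, with $\psi(2x)\le4\psi(x)$ and $\psi(x)\le x^2$. Therefore
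$$\varphi(a+b)\le3(a-1)^2+3\psi(b)\qquad\text{for }a,b\ge0.\tag{18}$$

Let $f$ be a probability density with $D=\int\varphi(f)\,d\mu<\infty$. Put $\lambda_i=2^i\lambda$, and split $f=g+k$ with
$$g=f1_{\{\log f\le\lambda\}},\qquad k=\sum_{i\ge0}k_i,\qquad k_i=f1_{\{\lambda_i<\log f\le2\lambda_i\}}.$$
Let $m_i=\int k_i\,d\mu$ and $m=\sum_im_i\le1$. Since $f\log f\le2\varphi(f)$ where $\log f>\lambda$, we have
$$\sum_i\lambda_im_i\le2D,\qquad m\le2\theta D.\tag{19}$$

*The bounded part.* On $[0,e^\lambda]$ we have $(x-1)^2\le2e^\lambda\varphi(x)$. By (17), (19) and $e^{-\lambda}\le\theta$,
$$\int(g^*-1)^2d\mu\le e^{-2\lambda}\int(g-1)^2d\mu+m^2\le2e^{-\lambda}D+2m\le6\theta D.\tag{20}$$

*The unbounded part.* Fix $i$ with $m_i>0$. Put $f_i=k_i/m_i$ and $\ell_i=\log(1/m_i)\ge0$. The law $f_i\mu$ has relative entropy at most $2\lambda_i+\ell_i$. By (17) and $x\log x\ge-1$,
$$\int f_i^*\log_+f_i^*\,d\mu\le\theta(2\lambda_i+\ell_i)+2B+1\le\theta(3\lambda_i+\ell_i).$$
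By Markov's inequality, the set
$$\{\log k_i^*>\sqrt\theta\lambda_i\}=\{\log f_i^*>\sqrt\theta\lambda_i+\ell_i\}$$
has mass at most $3\sqrt\theta$ under $f_i^*\mu$. Since $\log k_i^*\le2\lambda_i$ almost everywhere, it follows that
$$\int k_i^*\log_+k_i^*\,d\mu\le7\sqrt\theta\,\lambda_im_i .$$
Convexity of $\psi$, with weights $2^{-i-1}$, gives
$$\psi(k^*)\le\sum_ik_i^*\log(1+2^{i+1}k_i^*)\le\sum_ik_i^*\big((i+2)\log2+\log_+k_i^*\big).$$
As $(i+2)\log2\le\sqrt\theta\lambda_i$, we conclude from (19) that
$$\int\psi(k^*)\,d\mu\le8\sqrt\theta\sum_i\lambda_im_i\le16\sqrt\theta\,D.\tag{21}$$

Combining (18), (20) and (21) yields
$$\int\varphi(f^*)\,d\mu\le(18\theta+48\sqrt\theta)D\le D/e.\qquad∎$$
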